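# A DETERMINISTIC COMPLEMENTARY PIVOTING ALGORITHM WHICH SOLVES MONOTONE LINEAR COMPLEMENTARITY PROBLEMS IN POLYNOMIAL TIME FROM ANY POSITIVE STARTING POINT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem LCP$(q,M)$ asks for a solution of

$$s=Mz+q, \tag{1.1}$$

$$s,z\ge 0,\qquad s_iz_i=0,\quad i=1,\dots,n. \tag{1.2}$$

The problem is *monotone* if $M$, which need not be symmetric, is positive semidefinite. Linear programs and convex quadratic programs are of this kind.

Lemke (1965) solved the monotone problem, among others, by complementary pivoting. Talman and Van der Heyden (1981) used the fixed point methods of van der Laan and Talman (1979) to let the pivoting begin at an arbitrary point [see also Kremers and Talman (1994)]. They closed by suggesting that other directions of movement might give other convergence properties.

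None of these algorithms is known to have a useful worst-case bound. Lemke's path can be exponentially long for positive definite matrices [Murty (1978), Fathi (1979)]. Piecewise linear homotopy algorithms can take exponentially many steps even when started near a solution [Todd (1982)]. The polynomial bounds known to us either restrict the matrix [Pang and Chandrasekaran (1985)] or use randomness, in the data [Adler and Megiddo (1985), Todd (1986)] or in the algorithm [Kelner and Spielman (2006) and Bach et al. (2025), both for linear programming].

This paper gives a deterministic complementary pivoting algorithm whose path has polynomial length for every monotone problem. It may start at any $z^0>0$. If some solution satisfies $\frac1n\sum_i z_i^*/z_i^0\le\Lambda$, where $\Lambda\ge1$, then it reduces the scaled infeasibility of $z^0$ by a factor $\varepsilon$ in
$$O(n^2\log(2\Lambda/\varepsilon))$$
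pivot steps. If $M$, $q$ and $z^0$ are integral with total binary length $L$, it finds an exact solution, or shows that there is none, in $O(n^2L)$ pivot steps. Neither bound assumes nondegeneracy. With suitable parameters the algorithm also retains the convergence properties of Lemke's method for nonmonotone problems, though without a polynomial bound.

A short sequence of pivots is of little interest if it is found by first solving the problem in some other way. Our algorithm has no such freedom. It follows the zeros of one piecewise linear map, as in Eaves and Scarf (1976), and the hyperplanes which separate the pieces do not depend on the data. The pivoting takes place in an enlarged system, where the two inequalities $z_i\ge0$, $s_i\ge0$ are replaced by the sides of a polygon which approximates a hyperbola. We claim nothing about Lemke's original system, or about the simplex method on the original polyhedron.

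The hyperbolas come from interior point methods. From Kojima, Mizuno and Yoshise (1989) and Kojima, Megiddo, Noma and Yoshise (1991) we take the central path, the estimate of its scaled velocity, the use of artificial pairs and the final rounding. [For recent work in that line see E.-Nagy and Végh (2026) and Ma, Végh and Vladu (2026).] The use of separability in a homotopy algorithm goes back to Kojima (1978).

These ingredients do not suffice. We show that shrinking a fixed polygon, however fine, can give exponentially many pivots, because a pair may pass back and forth over one corner. The new device is to move the even and the odd sides of the polygon in turn. The corners then travel faster than any pair can, and no corner is passed twice. This recalls the covering vectors of Pang and Chandrasekaran, under which no pivot is undone, and the mesh condition of Courant, Friedrichs and Lewy (1928).

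The device also applies to nonlinear problems. We give a triangulation on which a simplicial algorithm follows a smooth regular curve in a number of steps polynomial in the dimension, the length of the curve and a condition number. This is a worst-case bound; for an average-case theory see Renegar (1988).

Section 2 describes the lines of the algorithm. Section 3 bounds their number and proves convergence. Section 4 deals with the pivot steps. Section 5 treats the fixed polygon and the nonlinear case, and Section 6 concludes.

## 2. Lines and Positions of the Algorithm

We describe the procedure for a system with $m$ pairs of variables,

$$s=\bar Mz+\bar q(t),\qquad 0\le t\le T. \tag{2.1}$$

In Section 3 this will be (1.1), usually with artificial pairs added. The number $T$ is an integer. Integer values of $t$ are called *levels*, and the intervals between them *stages*. The function $\bar q$ is continuous, and affine on each stage. We are given a positive solution $(z^0,s^0)$ of (2.1) at $t=0$, and we put $w_i=z_i^0s_i^0$.

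For an integer $N\ge3$ let

$$\gamma=\frac{N+1}{N-1},\qquad a=\frac{\gamma-\gamma^{-1}}2=\frac{2N}{N^2-1},\qquad c=\frac{\gamma+\gamma^{-1}}2 .$$

Then $c^2=1+a^2$ and $c\pm a=\gamma^{\pm1}$. Each level $k$ has a *scale* $\rho_k$. We require that $\rho_0=1$ and that $\rho_{k+1}$ be either $c\rho_k$ or $\rho_k/c$.

Triangulate the strip $0\le t\le T$ of the $(u,t)$-plane by the levels and by the *slanted lines*, on which $t+u$ or $t-u$ is an even integer. The vertices are the integer points $(j,k)$ with $j+k$ even. Each triangle has an *apex* $(j,k)$ and a base with endpoints $(j\pm1,k')$, where $k'=k\pm1$. We call $j$ the *index* of the triangle.

Let $Z$ and $S$ be the functions which are affine on each triangle and have the vertex values

$$Z(j,k)=\rho_k\gamma^j,\qquad S(j,k)=\rho_k\gamma^{-j}.$$

Let $r_j(t)$ be affine on each stage, with $r_j(k)=\rho_k$ if $j+k$ is even and $r_j(k)=c\rho_k$ otherwise. By checking the three vertices one finds that, on the triangle just described,

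$$Z=\gamma^{j}\big[r_j(t)+a\rho_{k'}(u-j)\big],\qquad S=\gamma^{-j}\big[r_j(t)-a\rho_{k'}(u-j)\big]. \tag{2.2}$$

Both functions are positive. For fixed $t$, $Z$ increases strictly from $0$ to $\infty$ and $S$ decreases strictly from $\infty$ to $0$. Write $\rho$ for the smaller of the two scales of the current stage. Since $ZS\le r_j(t)^2$,

$$ZS\le c^4\rho^2\ \text{ throughout the stage},\qquad ZS\le c^2\rho_k^2\ \text{ at level }k. \tag{2.3}$$

Each pair receives its own coordinate $u_i$, and we set

$$z_i=z_i^0Z(u_i,t),\qquad s_i=s_i^0S(u_i,t),\qquad H(u,t)=s-\bar Mz-\bar q(t). \tag{2.4}$$

**Definition 2.1.** A *cell* is obtained by choosing a stage and confining each $(u_i,t)$ to one triangle of that stage. A *line* of the algorithm is a maximal segment of zeros of $H$ in a cell. Its endpoints are *positions*.

The map $H$ is affine on every cell, and $H(0,0)=0$. The algorithm leaves the origin along a line, passes at each position into the next cell, and stops at level $T$. We count one *pivot step* whenever a pair crosses a slanted line, and one for each level.

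This is complementary pivoting in the usual sense. Consider the slacks

$$y_{ij}=\gamma^{-j}z_i/z_i^0+\gamma^{j}s_i/s_i^0-2r_j(t).$$

At a vertex $(j',k)$ the slack $y_{ij}$ is zero if $|j-j'|\le1$, and positive otherwise. Hence all slacks are nonnegative along the path, and $y_{ij}=0$ on a triangle of index $j$. Pair $i$ reaches a slanted side exactly when a neighboring slack $y_{i,j\pm1}$ falls to zero. On crossing that side, the algorithm keeps the new slack at zero and raises the old one. Within a stage this is Lemke's rule, in the form given by Cottle and Dantzig (1970) for blocks of complementary variables.

We next compute the velocity along a line. By the choice of scales, $\dot r_j$ is zero for one parity of $j$ and is $\pm(c^2-1)\rho=\pm a^2\rho$ for the other. Let $j_i$ be the index of the triangle of pair $i$. From (2.2),

$$\dot z_i=a^2\rho\,z_i^0\gamma^{j_i}(b_i+x_i),\qquad \dot s_i=a^2\rho\,s_i^0\gamma^{-j_i}(b_i-x_i), \tag{2.5}$$

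where $b_i=\dot r_{j_i}/(a^2\rho)$ and $x_i=\rho_{k'}\dot u_i/(a\rho)$, with $k'$ the base level of that triangle. Thus

$$|b_i|\le1,\qquad |\dot u_i|\le a|x_i|,\qquad \dot z_i\dot s_i=a^4\rho^2w_i(b_i^2-x_i^2). \tag{2.6}$$

**Definition 2.2** [Kojima, Megiddo, Noma and Yoshise (1991)]. Let $\kappa\ge0$ and $\phi(p)=p+4\kappa\max(p,0)$. A matrix $\bar M$ belongs to $P_*(\kappa)$ if $\sum_i\phi\big(\xi_i(\bar M\xi)_i\big)\ge0$ for all $\xi$.

The class $P_*(0)$ consists of the positive semidefinite matrices.

Suppose that $\bar M\in P_*(\kappa)$ and $H(u,t)=H(u',t)$. The corresponding points satisfy $s-s'=\bar M(z-z')$. Every product $(z_i-z_i')(s_i-s_i')$ is nonpositive, and it is negative if $u_i\ne u_i'$. Hence $u=u'$. So $H$ has at most one zero for each $t$, and its derivative with respect to $u$ is nonsingular in every cell. Each cell therefore has a unique direction $(\dot u,1)$ along which $H$ is constant.

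**Lemma 2.1.** *Let $\bar M\in P_*(\kappa)$. Suppose that $|\dot u_i|<1$ for all $i$ in every cell which contains a zero of $H$. Then the zeros of $H$ form a single path from the origin to level $T$, and the algorithm follows it in at most $(m+1)T$ pivot steps.*

*Proof.* A cell is defined by lower and upper bounds on the functions $t$, $t+u_i$ and $t-u_i$. At a zero with $t<T$, choose the cell which contains it and in which no upper bound is attained. All these functions increase strictly along the direction of that cell. The direction therefore points into the cell, and gives a line which ends when an upper bound is reached. This holds however many bounds are attained at once.

The functions $t+u_i$ and $t-u_i$ both start at zero and increase, and their sum is at most $2T$. Together they meet at most $T$ positive even integers. Hence each pair crosses at most $T$ slanted lines, and level $T$ is reached within the stated number of steps. There are no other zeros, since each $t$ admits only one. ∎

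## 3. Convergence and Length of the Path

We begin with a starting point in the interior of the feasible set, for which no artificial variable is needed.

**Theorem 3.1.** *Let $\bar M\in P_*(\kappa)$ and let $\bar q$ be constant. Put $\nu=\sum_iw_i/\min_iw_i$, and take $N=\lceil3\sqrt{(1+4\kappa)\nu}\,\rceil$ and $\rho_k=c^{-k}$. For $0<\varepsilon<1$, the algorithm reaches a positive solution of (2.1) with $z_is_i\le\varepsilon w_i$ for all $i$ in $O((1+\kappa)\,m\nu\log(2/\varepsilon))$ pivot steps.*

*Proof.* In every cell $\dot s=\bar M\dot z$. Definition 2.2 and (2.6) give
$$0\le\sum_iw_i\,\phi(b_i^2-x_i^2)\le\sum_iw_i(1+4\kappa-x_i^2).$$
Hence $x_i^2\le(1+4\kappa)\nu\le N^2/9$. Since $a\le9/(4N)$, we get $|\dot u_i|\le3/4$, and Lemma 2.1 applies. By (2.3), at level $T$ we have $z_is_i\le(1+a^2)^{1-T}w_i$. As $a\ge2/N$, it suffices to take $T=O(N^2\log(2/\varepsilon))$. ∎

Now let $z^0$ be any positive $n$-vector. We measure its infeasibility by

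$$\beta=\max_i z_i^0\,|(Mz^0+q)_i| .$$

This is the measure $t_0$ of Talman and Van der Heyden for their partition into singletons, with scaling factors $1/z_i^0$. If $\beta=0$, then $z^0$ is a solution. Otherwise choose $\mu\ge2\beta$, and put

$$s_i^0=\mu/z_i^0,\qquad d=s^0-Mz^0-q,\qquad K_0=n\mu+d^tz^0 .$$

Then

$$\tfrac12\mu\le d_iz_i^0\le\tfrac32\mu,\qquad \tfrac32n\mu\le K_0\le\tfrac52n\mu. \tag{3.1}$$

We add one pair, numbered $m=n+1$, and keep the symbols $z$ and $s$ for the first $n$ coordinates. System (2.1) becomes

$$s=Mz+q+z_md,\qquad s_m=\lambda(t)K_0-d^tz. \tag{3.2}$$

Here $z_m$ is Lemke's artificial variable. We take $\lambda(0)=1$, $z_m^0=1$ and $s_m^0=n\mu$. Thus $w_i=\mu$ for $i\le n$, while $w_m=n\mu$. The added row and column are skew-symmetric, so $\bar M$ is positive semidefinite whenever $M$ is.

Fix an integer $\Lambda\ge1$ and a number $0<\varepsilon<1$. The path has two phases.

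- In the *first phase* the scale is multiplied by $c$ at each stage, until $\rho_k^2\ge2\Lambda$. At its levels we set $\lambda(k)=\min(\rho_k^2,2\Lambda)$.
- In the *second phase* $\lambda=2\Lambda$. The scale is divided by $c$ at each stage, until $c^2\rho_T^2\le\varepsilon/4$.

We take $N=\lceil32\sqrt n\,\rceil$. This gives

$$a<\frac1{15\sqrt n},\qquad\gamma<1.07,\qquad c^4<1.01,\qquad T=O(n\log(2\Lambda/\varepsilon)). \tag{3.3}$$

**Theorem 3.2.** *Let $M$ be positive semidefinite, let $z^0>0$, and take $\mu=2\beta>0$. The algorithm reaches level $T$ in $O(n^2\log(2\Lambda/\varepsilon))$ pivot steps. If LCP$(q,M)$ has a solution $z^*$ with $\sum_iz_i^*/z_i^0\le n\Lambda$, then the final point $z>0$ satisfies*

$$-z_i^0(Mz+q)_i\le\varepsilon\beta,\qquad z_i(Mz+q)_i\le\varepsilon\beta,\qquad i=1,\dots,n. \tag{3.4}$$

*Proof.* Two nonnegative solutions of (3.2) for the same $t$ satisfy $\sum_{i\le m}(z_i-z_i')(s_i-s_i')\ge0$. Keeping only one of the cross terms, we obtain

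$$z_ms_m'\le\sum_{i\le m}z_is_i+\sum_{i\le m}z_i's_i'. \tag{3.5}$$

We first bound $z_m$ at a zero of $H$ in a stage of the first phase. There $\lambda(t)\ge\rho^2\ge1$. Apply (3.5) with $z'=z^0$, $z_m'=1$, $s'=s^0$ and
$$s_m'=\lambda(t)K_0-d^tz^0\ge\lambda(t)n\mu\ge\rho^2n\mu .$$
By (2.3), the right side of (3.5) is at most $2n\mu c^4\rho^2+n\mu+s_m'$. Hence
$$z_m\le2c^4+2<4.02 .$$
The vertex values of $Z$ show that $z_m\ge\rho\gamma^{j_m-1}$. With (3.1) and (3.3), this gives

$$K_0\,\rho\,\gamma^{j_m}\le\tfrac52n\mu\,\gamma z_m<11n\mu. \tag{3.6}$$

Now consider the direction of a cell which contains a zero. Differentiating (3.2) gives
$$\sum_{i\le m}\dot z_i\dot s_i=\dot z^tM\dot z+\dot z_m\dot\lambda K_0\ge-|\dot z_m|\dot\lambda K_0 .$$
In the first phase $0\le\dot\lambda\le a^2\rho^2$, and in the second $\dot\lambda=0$. Substitute (2.5) and (2.6), divide by $a^4\rho^2\mu$, and use (3.6) in the first phase. In both phases we find

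$$\sum_{i\le n}x_i^2+nx_m^2\le2n+11n(1+|x_m|).$$

It follows that $x_m^2\le13+11|x_m|$, so $|x_m|<13$. Since $11|x_m|-x_m^2\le121/4$, it also follows that $\sum_{i\le n}x_i^2<44n$. Therefore $|\dot u_i|\le13a\sqrt n<1$ for every $i\le m$. Lemma 2.1 and (3.3) give the bound on the number of steps.

Finally, let $z^*$ be a solution as in the statement. At level $T$ it extends to a complementary solution of (3.2), with $z_m^*=0$ and, by (3.1),

$$s_m^*=2\Lambda K_0-d^tz^*\ge\tfrac32n\mu\Lambda. \tag{3.7}$$

By (2.3), the final point has $z_is_i\le\varepsilon w_i/4$ for all $i\le m$. Inequality (3.5) now gives $z_ms_m^*\le n\mu\varepsilon/2$, so $z_m\le\varepsilon/3$. Since $Mz+q=s-z_md$ and $d_iz_i^0\le3\beta$, both inequalities in (3.4) follow. ∎

For a solvable problem, $\Lambda$ need not be known. One may begin with $\Lambda=\lceil2/\varepsilon\rceil$ and square it after each run which fails to achieve (3.4). The bounds for the runs grow geometrically, so their sum is of the same order as the bound for the least valid $\Lambda$.

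An exact solution is obtained by the customary rounding.

**Lemma 3.1.** *Let $\delta>0$ be a lower bound for the positive coordinates of the vertices of $\{(z,s)\ge0:s=\bar Mz+\bar q\}$. From a point of this polyhedron with all $z_is_i<(\delta/m)^2$, a solution of LCP$(\bar q,\bar M)$ is obtained in at most $2m$ ordinary pivot steps.*

*Proof.* Select the smaller variable of each pair, and let $f$ be the sum of the selected variables. Initially $f<\delta$.

If the columns of the positive variables are dependent, take a null vector supported on those variables. Because $f$ has nonnegative coefficients, the sign of this vector can be chosen so that it has a negative coordinate and does not increase $f$. Move along it until a variable vanishes. After at most $2m$ moves we are at a vertex with $f<\delta$. At that vertex every selected variable is zero. ∎

**Theorem 3.3.** *Let $M$ be positive semidefinite. Let $M$, $q$ and $z^0>0$ be integral, with total binary length $L$. With $\mu=2\beta$ and suitable $\Lambda=2^{O(L)}$ and $\varepsilon=2^{-O(L)}$, the algorithm followed by rounding finds a solution of LCP$(q,M)$, or establishes that none exists, in $O(n^2L)$ pivot steps.*

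*Proof.* If there is a solution, then there is one at a vertex of the feasible set. By Cramer's rule its coordinates are at most $2^{O(L)}$. Take this bound for $\Lambda$.

Consider (3.2) at level $T$. The numbers $\mu$ and $K_0$ are integers of size $2^{O(L)}$, and the $d_i$ have the common denominator $\prod_iz_i^0\le2^L$. Multiply the added row and the added column by this denominator. The system becomes integral, and expansion along that row and column shows that its minors have size $2^{O(L)}$. Hence Lemma 3.1 holds with $\delta=2^{-O(L)}$, and some $\varepsilon=2^{-O(L)}$ meets its requirement.

Rounding yields a complementary nonnegative solution of (3.2). If $z_m=0$, it solves the original problem. Conversely, if the original problem is solvable, then (3.5) and (3.7) give $z_ms_m^*\le0$ with $s_m^*>0$, so $z_m=0$. ∎

The single artificial pair need not preserve the class $P_*(\kappa)$. For that class we use $n$ artificial pairs and a large starting point. Below, $e$ denotes the vector of ones.

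**Theorem 3.4.** *Let $M$ and $q$ be integral with binary length $L$, and let a number $\kappa$ with $M\in P_*(\kappa)$ be given. The algorithm, applied to the system (3.8) below and followed by rounding, solves LCP$(q,M)$ or establishes that it has no solution in $O((1+\kappa)n^2L)$ pivot steps.*

*Proof.* Let $R=2^{O(L)}$ be a positive integer which bounds the coordinates of all vertices of the feasible set. Put $z^0=Re$, and define $\mu=2\beta$, $s^0$ and $d$ as before. Consider

$$s=Mz+q+\zeta,\qquad\sigma=2Re-z, \tag{3.8}$$

with pairs $(z_i,s_i)$ and $(\zeta_i,\sigma_i)$, started at $\zeta^0=d$ and $\sigma^0=Re$. By (3.1), $\nu\le5n$.

For a vector $(\xi,\eta)$, the products in Definition 2.2 are $\xi_i(M\xi)_i+\xi_i\eta_i$ and $-\xi_i\eta_i$. Since $\phi$ is subadditive, the matrix of (3.8) belongs to $P_*(\kappa)$. The system is integral, with minors of size $2^{O(L)}$. Theorem 3.1 and Lemma 3.1 therefore give a complementary nonnegative solution of (3.8) within the stated bound.

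If $\zeta=0$, this solves the original problem. Conversely, a vertex solution $z^*$ of the original problem extends to a solution of (3.8) with $\zeta^*=0$ and $\sigma^*>0$. For the difference of two complementary nonnegative solutions, all products in Definition 2.2 are nonpositive, so all of them vanish. In particular $\zeta_i\sigma_i^*=0$ for every $i$, and $\zeta=0$. ∎

For a general matrix, $t$ need not increase along the path. We then resolve ties by the usual lexicographic perturbation. The two convergence theorems of Talman and Van der Heyden have the following counterpart, with $d$ as covering vector. Recall that $M$ is *copositive plus* if, for $\xi\ge0$, we have $\xi^tM\xi\ge0$, with equality only when $(M+M^t)\xi=0$. Let $D=\operatorname{diag}(z^0)$.

**Theorem 3.5.** *Let $M$ be arbitrary, let $z^0>0$, and take $\mu\ge2\beta$ with $\mu>30n^2\|DMD\|_2$. The algorithm applied to (3.2) reaches level $T$ in finitely many steps. If $\Lambda$ is large enough, and $\varepsilon$ is then small enough, rounding gives a solution of LCP$(q,M)$ in each of the following cases:*

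*a. LCP$(0,M)$ and LCP$(d,M)$ have only the solution $z=0$;*

*b. $M$ is copositive plus and (1.1) has a nonnegative solution.*

*Proof.* On the zero set of $H$, the vector $z$ is bounded, because $d>0$ and $s_m>0$. If $z_m$ tended to infinity, then so would every $s_i$ with $i\le n$. By (2.3), $z$ would tend to zero. Then $s_m$ would stay away from zero, contradicting the bound on $z_ms_m$. So all variables are bounded, and hence so is $u$. The same holds uniformly for small perturbations of the equation $H=0$.

At level $0$, (3.1) shows that every zero lies in the open region where $Z(u_i,0)<5n$ for all $i\le n$. In that region the slope of $S$ as a function of $Z$ is at most $-(5n\gamma)^{-2}<-1/(30n^2)$. Suppose two points of the region have the same value of $H$, and denote differences by $\Delta$. Then
$$-\|DMD\|_2\,\|D^{-1}\Delta z\|_2^2\le\sum_{i\le m}\Delta z_i\Delta s_i\le-\frac{\mu}{30n^2}\|D^{-1}\Delta z\|_2^2+\Delta z_m\Delta s_m .$$
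The last product is negative unless $\Delta u_m=0$. Hence the points coincide.

Thus $H(\cdot,0)$ has a single zero and is a homeomorphism near it. For a small generic perturbation, the zero set is a compact polygonal one-dimensional manifold with boundary in levels $0$ and $T$ [Eaves and Scarf (1976)]. It has exactly one point at level $0$. The path from that point must end at level $T$.

Choose $\Lambda$ so that $2\Lambda K_0>d^tz$ at every vertex of
$$Q=\{(z,s,z_m)\ge0:s=Mz+q+z_md\}.$$
For small $\varepsilon$, rounding gives a complementary nonnegative solution of (3.2). Suppose that $z_m>0$. Then $d^tz=2\Lambda K_0$. Hence $(z,s,z_m)$ is a convex combination of vertices of $Q$ plus a recession direction $(\bar z,\bar s,\bar z_m)\ge0$ with $\bar z\ne0$. The support of this direction lies in that of the point. So $\bar z$ solves LCP$(\bar z_md,M)$, which is impossible in case a.

In case b, the equation $0=\bar z^t\bar s=\bar z^tM\bar z+\bar z_md^t\bar z$ gives $\bar z_m=0$ and $M^t\bar z=-\bar s\le0$. Since $\bar s^tz=0$, we then have $0=\bar z^ts=\bar z^tq+z_md^t\bar z$, so $\bar z^tq<0$. These two inequalities contradict feasibility. ∎

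## 4. Implementation

Neither the triangulation nor the slacks $y_{ij}$ have to be stored. The algorithm keeps the current point, the stage and the indices $j_1,\dots,j_m$. Put

$$E=\operatorname{diag}(z_i^0\gamma^{j_i}),\qquad F=\operatorname{diag}(s_i^0\gamma^{-j_i}).$$

By (2.5), the direction of the current line is found from

$$(F+\bar ME)\,x=(F-\bar ME)\,b-\frac{1}{a^2\rho}\,\frac{d\bar q}{dt}. \tag{4.1}$$

The basis matrix is $F+\bar ME$. Its $i$th column is a positive combination of the $i$th unit vector and the $i$th column of $\bar M$, whereas a complementary basis of (1.1) uses only one of the two. For $\bar M\in P_*(\kappa)$ it is nonsingular for every choice of indices.

The next position is found by a minimum ratio test on the $2m+1$ functions $t$ and $t\pm u_i$. When pair $i$ crosses a slanted side, $j_i$ changes by one and one column of the basis is replaced. At a level the indices do not change, and only the right side of (4.1) is renewed. Each level is thus a restart from the current point and basis with a new artificial column. Under the hypotheses of Lemma 2.1, ties need no special rule: all tied columns are replaced, in any order.

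A step takes $O(m^2)$ arithmetic operations, and the proof of Lemma 2.1 shows that $|j_i|\le T+1$. In the setting of Theorem 3.3, all coefficients therefore have $O(L+T\log N)$ bits. Every position solves a linear system with such coefficients, so its length is polynomial as well. The algorithm thus runs in polynomial time in the bit model, using $O(n^4L)$ arithmetic operations.

## 5. Fixed and Moving Subdivisions

One might expect that any fine polygonal approximation of the central path has few pieces. The next theorem shows that this fails when the sides of the polygon all move together. Let $P$ be the polygonal curve through the points $(\gamma^j,\gamma^{-j})$, for all integers $j$.

**Theorem 5.1.** *Let $\gamma$ be any rational number with $1<\gamma\le5/4$, and let $n\ge3$. There is a rational positive definite matrix $M$, not symmetric, such that for $q=e-Me$ the solution of*

$$s=Mz+q,\qquad(z_i,s_i)\in\rho P,\quad i=1,\dots,n, \tag{5.1}$$

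*has at least $2^{n-3}$ breakpoints as $\rho$ decreases from $1$ to $1/2$. The binary length of $M$ is polynomial in $n$ and in the length of $\gamma$.*

*Proof.* We prescribe each difference $\xi_i=z_i-s_i$ as a linear form in $z_1-1,\dots,z_{i-1}-1$. This defines a lower triangular $M$ with unit diagonal, and $q=e-Me$. A point of $\rho P$ is determined by the difference of its coordinates, so (5.1) has exactly one solution for each $\rho$.

Take $\xi_1=0$, so that $z_1=\rho$, and take $\xi_2=1-z_1$. Let $I\subset(1/2,1)$ be the interval on which
$$\gamma-\gamma^{-1}\le(1-\rho)/\rho\le\gamma^2-\gamma^{-2}.$$
On $I$, the point $(z_2,s_2)/\rho$ lies on the side of $P$ between $j=1$ and $j=2$, and $z_2$ is affine in $\rho$. The line through that side misses $(1,1)$. Hence the affine extension of $z_2-1$ does not vanish at $\rho=1$, while $z_1-1$ does. These two functions therefore span all affine functions on $I$. Choose linear forms $f$ and $g$ in them such that $f=1$ on $I$ and $g$ maps $I$ onto $[-1,1]$.

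Put $\theta=(\gamma-1)/(\gamma+1)$. If $|\xi_i|\le\rho(\gamma-\gamma^{-1})$, then $z_i+s_i=2\rho+\theta|\xi_i|$. In that range $|\xi_i|$ equals the linear form
$$\ell_i=(2z_i-2z_1-\xi_i)/\theta .$$
Define
$$\xi_3=\delta g,\qquad\xi_{i+1}=\delta\,(2\ell_i-\delta^{i-2}f),\quad 3\le i<n,$$
where $\delta^{-1}=4n(10/\theta+\|f\|_1+\|g\|_1)$ and the norms are those of the coefficient vectors.

By induction, $\|\xi_i\|_1\le1/(4n)$ for $i\ge3$. Without these forms, the symmetric part of $M$ has least eigenvalue $1/2$. They change $M$ by less than $1/2$ in the spectral norm, so $M$ is positive definite. The recursion also gives the bound on the binary length.

Let $\Theta(y)=2|y|-1$. Since $\delta\le(\gamma-\gamma^{-1})/2$, a second induction shows that on $I$
$$\xi_i=\delta^{i-2}\,\Theta^{i-3}(g),\qquad i\ge3,$$
where $\Theta^k$ is the $k$th iterate. Thus $\xi_n$ changes sign $2^{n-3}$ times. At each change, pair $n$ passes the corner $(\rho,\rho)$. ∎

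We now return to the simplicial algorithms from which Talman and Van der Heyden set out. Such an algorithm follows the zeros of the piecewise linear interpolant $\hat H$ of a map $H:R^n\times[0,T]\to R^n$ [Eaves (1972)]. Here $T>0$ need not be an integer, and $|\cdot|$ denotes the maximum norm or its operator norm.

Choose $h>0$ with $5T/h$ an integer, and introduce the coordinates

$$\omega_0=5t/h,\qquad\omega_i=\big(u_i+5(i+1)t\big)/h,\quad i=1,\dots,n. \tag{5.2}$$

We use Freudenthal's triangulation in these coordinates. It is cut out by the hyperplanes on which some $\omega_i$ or some $\omega_i-\omega_j$ is an integer. The vertices of a simplex are obtained from one of them by adding the $n+1$ unit vectors of $\omega$-space, one at a time. Seen from a fixed $u$, each family of hyperplanes other than the levels sweeps past as $t$ grows.

**Theorem 5.2.** *Let $p(t)=(u^*(t),t)$, $0\le t\le T$, be a differentiable curve of zeros of $H$, with $u^*(0)=0$ and $|\dot u^*|\le1$. Suppose that $J_t=H_u(p(t))$ is nonsingular for each $t$. Suppose also that, for some $C\ge1$, the map $J_t^{-1}H$ has a $C$-Lipschitz derivative within distance $1/C$ of $p(t)$. If*
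$$h\le\frac{1}{40C(n+2)^3},$$
*then the component of $\hat H^{-1}(0)$ containing the origin is a path which reaches $t=T$, stays within distance $h$ of the curve, and consists of $O(n^3T/h)$ segments, each lying in one simplex.*

*Proof.* Write $\bar n=n+2$. In $(u,t)$-space, the unit vectors of $\omega$-space have length $h$ for $i\ge1$, and length $(n+1)h$ for $i=0$. Every simplex has diameter at most $\bar nh$.

Fix $t$, and write
$$J_t^{-1}H(u',t')=u'-u^*(t)-(t'-t)\dot u^*(t)+W(u',t').$$
Consider a simplex containing a point $(u,t)$ with $|u-u^*(t)|\le h$. It lies within distance $2\bar nh$ of $p(t)$. On it, therefore, $|DW|\le2C\bar nh$ and $|W|\le2C\bar n^2h^2\le h/2$. Interpolation reproduces affine functions, so

$$\hat H(u,t)=0\quad\text{implies}\quad|u-u^*(t)|=|\hat W(u,t)|\le h/2. \tag{5.3}$$

The partial derivative of $\hat W$ with respect to $\omega_i$ is the difference of $W$ along the corresponding edge of the simplex. By (5.2), for any direction $(v,\tau)$,

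$$|D\hat W(v,\tau)|\le2C\bar nh\,\big(n|v|+5\bar n^2|\tau|\big)\le\tfrac14(|v|+|\tau|). \tag{5.4}$$

Taking $\tau=0$ shows that $\hat H(\cdot,t)$ is injective on the ball $|u-u^*(t)|\le h$, and that its derivative in $u$ is nonsingular on the simplex. The direction $(v,1)$ along which $\hat H$ is constant satisfies $|v|\le1+\frac14(|v|+1)$, so $|v|<2$. Along this direction every $\omega_i$ increases strictly, and so does every $\omega_i-\omega_j$ with $i>j$.

As in Lemma 2.1, at each zero we choose the simplex in which none of these functions attains its upper bound, and the path continues into it. By (5.3) and continuity, its distance from $p(t)$ never exceeds $h/2$. By injectivity there are no other zeros within distance $h$. Each segment ends when one of $O(n^2)$ increasing functions reaches a new integer. Each of them increases by $O(nT/h)$ in all, which gives the bound. ∎

With the largest admissible $h$, the number of segments is $O(n^3+Cn^6T)$.

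For example, let $f:R^n\to R^n$ satisfy $|Df|\le\alpha<1$, and let $Df$ have Lipschitz constant $C_0$. Move any starting point other than the fixed point to the origin, and put
$$H(u,t)=u-f(u)+(1-t/T)f(0),\qquad T=|f(0)|/(1-\alpha).$$
The hypotheses hold with $C=\max(1,C_0/(1-\alpha))$, and the path ends within distance $h$ of the fixed point of $f$.

## 6. Concluding Comments

Complementary pivoting on a subdivision fixed in advance can solve every monotone LCP in polynomially many steps, with no randomness in the data or in the algorithm. Theorem 5.1 shows that a fine subdivision is not enough. What we use is that all its walls are transversal to every direction which the path can take.

The algorithm is not proposed as a faster way to solve these problems. Its $O(n^4L)$ arithmetic operations exceed the $O(n^3L)$ of Kojima, Mizuno and Yoshise (1989), and the bound depends on $L$. A pair which hardly moves still causes about one pivot per stage. We do not know whether a subdivision fixed in advance can do with fewer than order $n^2$ pivots for each halving of the infeasibility.

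It also remains open whether moving corners can give a deterministic polynomial bound when all sides are parallel to the axes, so that only the original columns of (1.1) enter the basis. Our velocity estimate relies on neighboring sides having nearly the same slope.

## REFERENCES

Adler, I. and N. Megiddo (1985), "A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension," *Journal of the ACM*, 32, pp. 871-895.

Bach, E., A. E. Black, S. Huiberts and S. Kafer (2025), "Beyond smoothed analysis: analyzing the simplex method by-the-book," arXiv:2510.21613.

Cottle, R. W. and G. B. Dantzig (1970), "A generalization of the linear complementarity problem," *Journal of Combinatorial Theory*, 8, pp. 79-90.

Courant, R., K. Friedrichs and H. Lewy (1928), "Über die partiellen Differenzengleichungen der mathematischen Physik," *Mathematische Annalen*, 100, pp. 32-74.

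E.-Nagy, M. and L. A. Végh (2026), "Handicap reduction for linear complementarity problems," arXiv:2605.10701.

Eaves, B. C. (1972), "Homotopies for computation of fixed points," *Mathematical Programming*, 3, pp. 1-22.

Eaves, B. C. and H. Scarf (1976), "The solution of systems of piecewise linear equations," *Mathematics of Operations Research*, 1, pp. 1-27.

Fathi, Y. (1979), "Computational complexity of LCPs associated with positive definite symmetric matrices," *Mathematical Programming*, 17, pp. 335-344.

Kelner, J. A. and D. A. Spielman (2006), "A randomized polynomial-time simplex algorithm for linear programming," *Proceedings of the 38th ACM Symposium on Theory of Computing*, pp. 51-60.

Kojima, M. (1978), "On the homotopic approach to systems of equations with separable mappings," *Mathematical Programming Study*, 7, pp. 170-184.

Kojima, M., N. Megiddo, T. Noma and A. Yoshise (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer.

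Kojima, M., S. Mizuno and A. Yoshise (1989), "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming*, 44, pp. 1-26.

Kremers, J. A. W. M. and A. J. J. Talman (1994), "A new pivoting algorithm for the linear complementarity problem allowing for an arbitrary starting point," *Mathematical Programming*, 63, pp. 235-252.

van der Laan, G. and A. J. J. Talman (1979), "A restart algorithm for computing fixed points without an extra dimension," *Mathematical Programming*, 17, pp. 74-84.

Lemke, C. E. (1965), "Bimatrix equilibrium points and mathematical programming," *Management Science*, 11, pp. 681-689.

Ma, H., L. A. Végh and A. Vladu (2026), "Newton steps are faster for linear complementarity problems," arXiv:2611.07815.

Murty, K. G. (1978), "Computational complexity of complementary pivot methods," *Mathematical Programming Study*, 7, pp. 61-73.

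Pang, J.-S. and R. Chandrasekaran (1985), "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm," *Mathematical Programming Study*, 25, pp. 13-27.

Renegar, J. (1988), "Rudiments of an average case complexity theory for piecewise-linear path following algorithms," *Mathematical Programming*, 40, pp. 113-163.

Talman, A. J. J. and L. Van der Heyden (1981), "Algorithms for the linear complementarity problem which allow an arbitrary starting point," Cowles Foundation Discussion Paper No. 600, Yale University.

Todd, M. J. (1982), "On the computational complexity of piecewise-linear homotopy algorithms," *Mathematical Programming*, 24, pp. 216-224.

Todd, M. J. (1986), "Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems," *Mathematical Programming*, 35, pp. 173-192.
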